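# Gaussian Tensor Matching under General Linear Maps

Claude

*Autonomous unpublished manuscript*

**Results.** The tensors are real and have a fixed order $m\ge 3$. The algorithms use the real-arithmetic model of Section 1.

- Let $\mathcal A$ be a Gaussian tensor and $\mathcal B$ an arbitrary integer tensor, possibly chosen after $\mathcal A$. With high probability over $\mathcal A$, we approximate the distance from $\mathcal A$ to the general linear orbit of $\mathcal B$ in polynomial time, within a constant factor plus an exponentially small additive error. This holds with or without symmetry (Theorems 2.1 and 2.4).
- In the correlated Wigner model, the hidden permutation may be replaced by any full-rank $r\times n$ matrix with $\Omega(n)\le r\le n$. At every known constant correlation, we recover this matrix with relative error $O(n^{-1/2})$, up to sign when $m$ is even. The time is polynomial in $n$ and in the logarithm of the condition number (Theorem 2.2).
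- For super-symmetric tensors, the constant factor cannot be lowered to $1.16$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2.3).

## 1 Problem Formulation and Model

Call a tensor *standard* if its entries are independent $N(0,1)$. Let $\mathrm{Sym}$ be the orthogonal projection of $(\mathbb R^n)^{\otimes m}$ onto the super-symmetric tensors. A *Wigner tensor* is
$$\mathcal A=\sqrt{m!\,n^{1-m}}\;\mathrm{Sym}(\mathcal G),\qquad \mathcal G\text{ standard}.$$
Its Frobenius norm is about $\sqrt n$. With an independent copy $\mathcal Z$ and $\rho\in(0,1]$, set $\mathcal B'=\rho\mathcal A+\sqrt{1-\rho^2}\,\mathcal Z$.

A matrix $M$ acts on tensors by $M\cdot\mathcal T=M^{\otimes m}\mathcal T$. Hu (n.d.) studies the recovery of a permutation matrix $M$ from $\mathcal A$ and $M\cdot\mathcal B'$; that model agrees with ours after a fixed rescaling of the entries. We let $M$ be a general linear map and consider two problems.

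1. *Arbitrary noise.* Given $\mathcal A$ and any super-symmetric $\mathcal B$, approximate
$$\mathrm{dist}(\mathcal A,\mathcal B)=\inf_{M\in GL_n(\mathbb R)}\|M\cdot\mathcal B-\mathcal A\|,$$
and find a matrix that attains the approximation.
2. *Gaussian noise.* Given $\mathcal A$ and $\mathcal B=M\cdot\mathcal B'$, estimate $M\in\mathbb R^{r\times n}$.

We count operations on real numbers. Singular value decompositions, and bounded semidefinite programs of polynomial size solved to additive error $1$, are treated as polynomial-time primitives.

## 2 Gaussian Tensor Matching under Linear Maps

**Notations.**

1. $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. A *contraction* has operator norm at most $1$. The condition number of $M$ is $\kappa(M)$. The constants $C,c$ depend only on $m$ unless stated otherwise, and $n$ is large.

2. $\mathcal T_{(1)}$ is the $n\times n^{m-1}$ matrix whose rows are the slices of $\mathcal T$. Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of $\Gamma(\mathcal T)=n\,\mathcal T_{(1)}\mathcal T_{(1)}^\top/\|\mathcal T\|^2$. The *excess* of $\mathcal T$ is
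$$\mathrm{ex}_\eta(\mathcal T)=\sum_i(|\gamma_i-1|-\eta)_+\le 2n .$$

3. $\mathbb W$ is the set of $n\times n$ matrices with all singular values in $[1/2,2]$. The map $\mathrm{clip}$ truncates the singular values to this interval. It returns a nearest point of $\mathbb W$, so it at most doubles the distance to any given point of $\mathbb W$.

4. A *pseudo-expectation of level $D\ge m$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ in an $n\times n$ matrix $X$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$, and $\tilde{\mathbb E}[p\,(X^\top X-I)]=\tilde{\mathbb E}[p\,(XX^\top-I)]=0$ whenever the degrees allow. Optimizing over these functionals is a semidefinite program of size $n^{O(D)}$.

### 2.1 Matching via Rescaling

The empirical distribution of the entries in a slice is not preserved by a general linear map. We work with the empirical distribution of the eigenvalues of $\Gamma$ instead.

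We first change coordinates so that most of these eigenvalues are near $1$. Exceptions must be allowed, since the noise can erase whole slices. We then find the remaining rotation and clean up.

> **Algorithm 1** Tensor matching under arbitrary noise
>
> **Input:** tensors $\mathcal A,\mathcal B$, an integer $t\ge1$, constants $\eta,D$.
>
> 1. Obtain $g$ from Sub-algorithm 1, and put $\tilde{\mathcal B}=g\cdot\mathcal B$.
> 2. Obtain $V$ from Sub-algorithm 2 with $r=n$.
> 3. Apply Sub-algorithm 3 repeatedly, $t+n$ times, starting from each of $\mathrm{clip}(\pm V)$. Call the results $G_\pm$.
>
> **Output:** the matrix $\hat M\in\{G_+^{-1}g,\ G_-^{-1}g,\ (2^t\|\mathcal B\|)^{-1/m}I\}$ with the least $\|\hat M\cdot\mathcal B-\mathcal A\|$.
>
> **Sub-algorithm 1: rescaling.** Start from $g=I$, and let $\tau=\eta/(4m^2n)$. Repeat the following $\lceil 64m^2n^2t/\eta^2\rceil+1$ times.
>
> - Let $S$ have the eigenvectors of $\Gamma(g\cdot\mathcal B)$ and the eigenvalues $\mathrm{sign}(\gamma_i-1)\,\mathbb 1\{|\gamma_i-1|>\eta\}$.
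> - Replace $g$ by $e^{-\tau S}g$.
>
> Return the iterate with the least $\mathrm{ex}_\eta(g\cdot\mathcal B)$, multiplied by a positive scalar so that $\|g\cdot\mathcal B\|^2=n$.
>
> **Sub-algorithm 2: alignment.** Let $X_r$ consist of the first $r$ rows of $X$. Maximize $\tilde{\mathbb E}\langle\tilde{\mathcal B},X_r\cdot\mathcal A\rangle$ at level $D$. Return a top eigenvector of $\tilde{\mathbb E}[\mathrm{vec}(X_r)\mathrm{vec}(X_r)^\top]$, reshaped into an $r\times n$ matrix $V$ with $\|V\|^2=r$.
>
> **Sub-algorithm 3: clean-up.** Given $G_0\in\mathbb W$, compute
> $$W=(G_0^{-1}\cdot\tilde{\mathcal B}-\mathcal A)_{(1)}\,\mathcal A_{(1)}^\top,\qquad \hat\Delta=W-\frac{(m-1)\,\mathrm{tr}\,W}{mn}\,I .$$
> Return $\mathrm{clip}(G_0(I+\hat\Delta))$.

**Theorem 2.1 (Guarantee of Algorithm 1).** *Fix $m\ge3$. There are constants $\eta,D,C$ such that, with probability tending to $1$ over the Wigner tensor $\mathcal A$, the following holds simultaneously for all nonzero super-symmetric $\mathcal B$ and all $t\ge1$. Algorithm 1 runs in time $n^{O(1)}t$, and*
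$$\|\hat M\cdot\mathcal B-\mathcal A\|\le C\,\|M\cdot\mathcal B-\mathcal A\|+2^{-t}\tag{1}$$
*for every invertible $M$ with $\kappa(M)\le2^t$. If $\mathcal B$ has integer entries and $n\|\mathcal B\|\le2^t$, then (1) holds for every invertible $M$, so that*
$$\|\hat M\cdot\mathcal B-\mathcal A\|\le C\,\mathrm{dist}(\mathcal A,\mathcal B)+2^{-t}.$$

**What does the order $m$ change?**

A symmetric matrix has a stabilizer of dimension at least $n(n-1)/2$ in $GL_n(\mathbb R)$. For $m=2$, a hidden linear map therefore cannot be identified even without noise. For $m\ge3$, the map can be found efficiently, and no permutation structure is needed. The proof uses $m\ge3$ through the error term $n^{1-m/2}$ in Lemmas 1 and 4.

**Remark 1 (From permutations and rotations to linear maps).** Ding et al. (2021) match Wigner matrices under a permutation when $\rho$ is close to $1$. Ding and Li (2022) do so for every constant $\rho$.

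The closest result on continuous groups is by Chizewer et al. (2026). They compare a random $3$-tensor with an arbitrary one under orthogonal or unitary maps. For entries of unit variance, they distinguish orbit distance $\varepsilon\le O(n^{-3})$ from distance $O(n^8)\varepsilon$. Their Open Problem 1 asks whether isomorphism under the general linear group is easy on average.

Theorems 2.1 and 2.4 answer the gapped form of that question for real Gaussian tensors, with a constant gap. Their work also covers sub-Gaussian and complex entries, bit complexity, and exact decision. We do not address those aspects.

**Remark 2 (Origins of the tools).** The potential function and the integrality argument in Lemma 2 come from tensor scaling (Bürgisser et al., 2018). Hirai and Sakabe (2024) study descent when that potential is unbounded below. Franks et al. (2021) analyze the scaling of Gaussian data using an expansion property similar to (R2).

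Lemma 4 adapts the squaring and lifting arguments of tensor PCA (Hopkins et al., 2015; Bhattiprolu et al., 2017; Wein et al., 2019). The matrix $W$ is a linear version of the clean-up statistic in Hu (n.d.).

The main new step is Lemma 3. It shows that, under arbitrary noise of norm $d\le c\sqrt n$, approximate scaling distorts only $O(d^2)$ directions by more than a factor $2$.

*Proof of Theorem 2.1.* Assume that $\mathcal A$ is regular in the sense of Lemma 1. Let $\varepsilon_1$ be the constant of Lemma 5. Apply Lemma 4 with $\rho=\alpha=1$, $U=I$ and accuracy $\varepsilon_1/4$. This fixes $\delta$, $D$ and an event that depends only on $\mathcal A$. Choose $\varepsilon\le\varepsilon_1/4$ much smaller than $\delta$, and take $\eta$ from Lemma 3.

Fix $M$ as in the theorem. Put $\mathcal T=M\cdot\mathcal B$ and $d=\|\mathcal T-\mathcal A\|$, and let $c_0$ be a sufficiently small constant.

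If $d>c_0\sqrt n$, the third candidate has error at most $\|\mathcal A\|+2^{-t}\le2d/c_0+2^{-t}$.

Now suppose $d\le c_0\sqrt n$. Lemmas 2 and 3(a) give
$$\mathrm{ex}_\eta(\tilde{\mathcal B})\le\mathrm{ex}_{\eta/2}(\mathcal T)\le Cd^2/\eta^2 .$$
Apply Lemma 3(b) with $H=gM^{-1}$. It yields $G\in\mathbb W$ and an orthogonal $O$ with
$$\|G-O\|\le\varepsilon\sqrt n,\qquad e:=\|\tilde{\mathcal B}-G\cdot\mathcal A\|\le Cd/\eta .$$

Telescoping over the modes and using (R1), we have
$$\|G'\cdot\mathcal A-G''\cdot\mathcal A\|\le C\|G'-G''\|\quad\text{whenever }\|G'\|_{op},\|G''\|_{op}\le4.\tag{2}$$
Hence $\|\tilde{\mathcal B}-O\cdot\mathcal A\|\le\delta\sqrt n$. By Lemma 4, one of $\mathrm{clip}(\pm V)$ lies within $\varepsilon_1\sqrt n$ of $G$.

Since $c_0$ is small, Lemma 5 keeps the iterates from this start in the same ball. The last iterate $\hat G$ satisfies $\|\hat G-G\|\le Ce+2^{-t-n}\sqrt n$. By (2),
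$$\|\hat G^{-1}\cdot\tilde{\mathcal B}-\mathcal A\|\le2^me+C\|\hat G^{-1}G-I\|\le Ce+2^{-t}.$$
This proves (1), because $\eta$ depends only on $m$. $\square$

The probabilistic lemmas use two standard facts.

*Decoupling.* Let $\beta$ be a bilinear map into a seminormed space, and let $\xi,\xi'$ be independent copies of a centered Gaussian vector. Then
$$\mathbb E\|\beta(\xi,\xi)-\mathbb E\beta(\xi,\xi)\|\le2\,\mathbb E\|\beta(\xi,\xi')\|.\tag{3}$$
This follows from Jensen's inequality and the substitution $(\xi\pm\xi')/\sqrt2$. By Jensen's inequality again, the right side cannot decrease when an independent centered Gaussian is added to either argument.

*The Haagerup–Thorbjørnsen (1999) inequality.* Let $N_\omega$ be independent standard $n\times n$ matrices, and let $C_\omega$ be fixed square matrices of dimension at most $e^n$. Then
$$\mathbb E\Big\|\sum_\omega N_\omega\otimes C_\omega\Big\|_{op}\le C\sqrt n\,\max\Big\{\Big\|\sum_\omega C_\omega C_\omega^\top\Big\|_{op},\Big\|\sum_\omega C_\omega^\top C_\omega\Big\|_{op}\Big\}^{1/2}.\tag{4}$$
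The complex version is Corollary 4.5 of Pisier (2014). The real version follows by taking real parts.

**Lemma 1 (Regularity).** *There is a constant $K$ such that, with $\theta=K/\sqrt n$, the following hold with probability tending to $1$.*

- **(R1)** $\|\mathcal A_{(1)}\mathcal A_{(1)}^\top-I\|_{op}\le\theta$.
- **(R2)** *For all matrices $\Delta,\Delta'$,*
$$\big|\langle\mathcal A,(\Delta\otimes\Delta'\otimes I^{\otimes(m-2)})\mathcal A\rangle-\mathrm{tr}\Delta\,\mathrm{tr}\Delta'/n\big|\le\theta\|\Delta\|\|\Delta'\|.$$
- **(R3)** *For all contractions $Q_2,\dots,Q_m$,*
$$\Big\|\mathcal A_{(1)}(Q_2\otimes\dots\otimes Q_m)\mathcal A_{(1)}^\top-\prod_j\frac{\mathrm{tr}\,Q_j}{n}\,I\Big\|\le K.$$

*We then call $\mathcal A$ regular. Also with probability tending to $1$, $\|\mathcal Z_{(1)}(Q_2\otimes\dots\otimes Q_m)\mathcal A_{(1)}^\top\|\le K$ for all contractions.*

*Proof of Lemma 1.* The definition of $\mathrm{Sym}$ gives
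$$\mathbb E\langle\mathcal A,(Q_1\otimes\dots\otimes Q_m)\mathcal A\rangle=n^{1-m}\sum_{\pi\in S_m}\ \prod_{\text{cycles }(j_1\dots j_s)\text{ of }\pi}\mathrm{tr}(Q_{j_1}\cdots Q_{j_s}).\tag{5}$$
The identity permutation gives the main terms in (R1)–(R3). The other permutations contribute $O(1/n)$, $O(\|\Delta\|\|\Delta'\|/n)$ and $O(n^{-1/2})$, respectively.

For a fixed operator $R$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the deviation of $\langle\mathcal A,R\mathcal A\rangle$ or $\langle\mathcal Z,R\mathcal A\rangle$ from its mean by
$$Cn^{1-m}\big(\|R\|\sqrt x+\|R\|_{op}\,x\big),$$
except with probability $2e^{-x}$.

For (R1), take $R=uu^\top\otimes I$ and $x=Cn$, with $u$ in a $1/4$-net of the unit sphere. The deviation is $O(n^{1-m/2})$.

For (R3) and the bound on $\mathcal Z$, take $R=\Delta\otimes Q_2\otimes\dots\otimes Q_m$ with $\|\Delta\|\le1$, and $x=Cn^2$. The centered form is multilinear, so $1/(2m)$-nets of the respective unit balls suffice. These nets have size $e^{O(n^2)}$, and the deviation is $O(1)$.

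For (R2), let $\chi$ be the largest deviation from the mean over $\|\Delta\|,\|\Delta'\|\le1$. By (3) and (4), with independent standard matrices $N_\omega,N'_\omega$,
$$\mathbb E\chi\le Cn^{1-m}\,\mathbb E\Big\|\sum_{\omega\in[n]^{m-2}}N_\omega\otimes N'_\omega\Big\|_{op}\le Cn^{1-m/2}.$$
The gradient of $\chi$ in $\mathcal A$ has norm at most $2\|\mathcal A_{(1)}\|_{op}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\chi=O(n^{1-m})=o(1/n)$, and Chebyshev's inequality completes the proof. $\square$

**Lemma 2 (Accuracy of Sub-algorithm 1).** *Let $\mathcal B\ne0$ be super-symmetric, $M$ invertible and $0<\eta<1$. Suppose that $\kappa(M)\le2^t$, or that $\mathcal B$ has integer entries and $n\|\mathcal B\|\le2^t$. Then the output $g$ satisfies $\mathrm{ex}_\eta(g\cdot\mathcal B)\le\mathrm{ex}_{\eta/2}(M\cdot\mathcal B)$.*

*Proof of Lemma 2.* Define
$$\phi(g)=\frac nm\log\|g\cdot\mathcal B\|-\log|\det g| .$$
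This is unchanged when $g$ is multiplied on the left by a nonzero scalar or an orthogonal matrix. For symmetric $S$, expand $g\cdot\mathcal B$ in an eigenbasis of $S$. This shows that $s\mapsto\phi(e^{sS}g)$ is convex. Its derivative at $0$ is $\langle\Gamma(g\cdot\mathcal B)-I,S\rangle$, and its second derivative is at most $2mn\|S\|_{op}^2$.

Let $k_0=\mathrm{ex}_{\eta/2}(M\cdot\mathcal B)$ and $N(S)=\frac\eta2\|S\|_*+k_0\|S\|_{op}$. By the definition of the excess,
$$|\langle\Gamma(M\cdot\mathcal B)-I,S\rangle|\le N(S).\tag{6}$$
Put $\nu(g)=N(\mathrm{diag}(\log\sigma_i(g)))$, where the $\sigma_i$ are the singular values. By Horn's inequality, $\log\sigma(gh)$ is majorized by $\log\sigma(g)+\log\sigma(h)$. Hence $\nu(gh)\le\nu(g)+\nu(h)$.

Although $\phi$ may be unbounded below, we claim that
$$\phi(g)+\nu(g)\ge\phi(I)-4nt\quad\text{for all invertible }g.\tag{7}$$

**Bounded condition number.** Scale $M$ so that its least singular value is $1$. Write $gM^{-1}=Oe^S$ with $O$ orthogonal and $S$ symmetric. Convexity and (6) give
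$$\phi(g)\ge\phi(M)-\nu(gM^{-1})\ge\phi(M)-\nu(M^{-1})-\nu(g).$$
Now (7) follows from $\phi(M)\ge\phi(I)-nt$ and $\nu(M^{-1})\le3nt$.

**Integer entries.** We use the moment polytope theorem (Ness, 1984, with Mumford's appendix; Brion, 1987). It states that the ordered spectrum of $\Gamma(M\cdot\mathcal B)/n$ is a limit of vectors $\lambda/(mj)$. Here $\lambda$ is a partition of $mj$ such that $\mathcal B^{\otimes j}$ has a nonzero $\lambda$-isotypic component under $GL_n$.

Fix such a $\lambda$, with column lengths $c_1,c_2,\dots\le n$. By Schur–Weyl duality, the $mj$ tensor factors can be grouped so that $\mathcal B^{\otimes j}$ has a nonzero image under the wedge map to $\bigotimes_i\bigwedge^{c_i}\mathbb R^n$. This image has integer coordinates, so its norm is at least $1$. The wedge map commutes with $g$ and has norm $\prod_i\sqrt{c_i!}\le n^{mj/2}$. Listing the singular values in increasing order, we get
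$$n^{mj/2}\|g\cdot\mathcal B\|^j\ge\prod_i\sigma_i(g)^{\lambda_i}.$$
Take logarithms and pass to the limit. With $\gamma_i$ the decreasing eigenvalues of $\Gamma(M\cdot\mathcal B)$,
$$\phi(g)\ge-\frac n2\log n+\sum_i(\gamma_i-1)\log\sigma_i(g)\ge-\frac n2\log n-\nu(g).$$
This implies (7), because $\phi(I)+\frac n2\log n\le nt$.

**Descent.** Suppose an iterate has $\mathrm{ex}_\eta(g\cdot\mathcal B)>k_0$. Its matrix $S$ has $\|S\|_*\ge\|S\|_{op}=1$, and
$$\langle\Gamma(g\cdot\mathcal B)-I,S\rangle=\mathrm{ex}_\eta(g\cdot\mathcal B)+\eta\|S\|_*\ge N(S)+\eta/2 .$$
The step therefore changes $\phi+\nu$ by at most $-\tau\eta/2+mn\tau^2\le-\eta^2/(16m^2n)$. By (7), this cannot happen at every step. $\square$

**Lemma 3 (Rigidity of approximate scalings).** *For every $\varepsilon>0$ there are $\eta,c>0$, depending on $m$ and $\varepsilon$, with the following properties. Let $\mathcal A$ be regular, $\mathcal T$ super-symmetric, and $d=\|\mathcal T-\mathcal A\|$.*

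*(a) If $d^2\le cn$, then $\mathrm{ex}_{\eta/2}(\mathcal T)\le Cd^2/\eta^2$.*

*(b) Let $H$ be any $n\times n$ matrix with $\|H\cdot\mathcal T\|^2=n$ and $k:=d^2+\mathrm{ex}_\eta(H\cdot\mathcal T)\le cn$. Then at most $Ck$ singular values of $H$ lie outside $[1/2,2]$. Let $G\in\mathbb W$ be obtained by replacing them by $1$. For some orthogonal $O$,*
$$\|G-O\|\le\varepsilon\sqrt n,\qquad\|H\cdot\mathcal T-G\cdot\mathcal A\|\le C\sqrt k .$$

*Proof of Lemma 3.* We take $\eta$ small in terms of $m,\varepsilon$, and then $c$ small in terms of $\eta$.

(a) By Mirsky's inequality, the singular values of $\mathcal T_{(1)}$ and $\mathcal A_{(1)}$ differ by numbers $e_i$ with $\sum e_i^2\le d^2$. Also $n/\|\mathcal T\|^2=1+O(\theta+\sqrt c)$. If $|e_i|\le\eta/10$, then (R1) gives $|\gamma_i-1|\le\eta/2$. Otherwise $|\gamma_i-1|\le Ce_i^2/\eta^2$. Sum over $i$.

(b) Regularity and excess are invariant under rotations. By the singular value decomposition, we may assume $H=\mathrm{diag}(h)$ with $h\ge0$, and we take $O=I$.

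Write $\mathcal T'=H\cdot\mathcal T$. For $J\subseteq[n]$, let $\mu(J)$ be the total squared norm of the slices of $\mathcal T'$ indexed by $J$. The bound on the excess gives
$$\big|\mu(J)-|J|\big|\le\eta|J|+k.\tag{8}$$
For weights $w_1,\dots,w_m\in[0,1]^n$ with averages $\bar w_j$, (R3) and $d^2\le cn$ give
$$\Big|\frac1n\sum_{i_1,\dots,i_m}\mathcal T_{i_1\dots i_m}^2\prod_jw_j(i_j)-\prod_j\bar w_j\Big|\le\eta^{2m+1}.\tag{9}$$

**Most $h_i$ are near $1$.** Let $I_+$ index the $\lceil\eta^2n\rceil$ largest $h_i$, and let the disjoint set $I_-$ index the $\lceil\eta n\rceil$ smallest. Put $a=\min_{I_+}h_i^2$ and $b=\max_{I_-}h_i^2\le a$. By (8), $\mu(I_\pm)=(1+O(\eta))|I_\pm|$. In particular $a>0$, since otherwise $\mu(I_+)=n$.

Let $w_i=\min(h_i^2/a,1)$, so that $\bar w\ge\eta^2$. Since $h_i^2\ge aw_i$ for all $i$, (9) gives
$$\mu(I_+)\ge(1-\eta)\,|I_+|\,a^m\bar w^{m-1}.$$
Outside $I_+$ we have $h_i^2=aw_i$. Separating the tuples that have an index in $I_+$, we get
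$$\mu(I_-)\le(m-1)\mu(I_+)+(1+\eta)\,|I_-|\,b\,a^{m-1}\bar w^{m-1}.$$
Since $|I_+|=O(\eta|I_-|)$, these two bounds imply
$$1-O(\eta)\le b\,a^{m-1}\bar w^{m-1}\le a^m\bar w^{m-1}\le1+O(\eta).$$
Thus $b/a=1-O(\eta)$. It follows that $\bar w=1-O(\eta)$, and then that $a,b=1+O(\eta)$. So $h_i=1+O(\eta)$ outside the set $F=I_+\cup I_-$, which has size $O(\eta n)$.

We next sharpen the number of exceptions from $O(\eta n)$ to $O(k)$. For any $J\subseteq[n]$, the slices of $\mathcal A$ indexed by $J$ have squared norm $(1\pm\theta)|J|$. By (R2), the part of them that has another index in $F$ has squared norm at most
$$(m-1)\Big(|J||F|/n+\theta\sqrt{|J||F|}\Big)\le C\sqrt\eta\,|J|.\tag{10}$$

**Few $h_i$ are large.** Let $J_+=\{i:h_i>2\}$. On $J_+\times(F^c)^{m-1}$, the tensor $\mathcal A$ has norm at least $0.95\sqrt{|J_+|}$, and $H$ multiplies each entry by at least $1.9$. Together with (8),
$$1.8\sqrt{|J_+|}-2d\le\sqrt{\mu(J_+)}\le1.1\sqrt{|J_+|}+\sqrt k .$$
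Hence $|J_+|\le Ck$ and $\mu(J_+)\le Ck$.

**Few $h_i$ are small.** Let $J_-=\{i:h_i<1/2\}$, and consider the slices of $\mathcal T'$ indexed by $J_-$. The tuples that meet $J_+$ have norm at most $C\sqrt k$. On the other tuples, replacing $\mathcal T$ by $\mathcal A$ costs at most $2^md$.

After this replacement, the tuples in $J_-\times(F^c)^{m-1}$ have norm at most $0.6\sqrt{|J_-|}$. By (10), the rest have norm at most $C\eta^{1/4}\sqrt{|J_-|}\le0.1\sqrt{|J_-|}$. Therefore
$$0.9\sqrt{|J_-|}-\sqrt k\le\sqrt{\mu(J_-)}\le0.7\sqrt{|J_-|}+C\sqrt k,$$
and $|J_-|\le Ck$.

Finally, $\|G-I\|^2\le C\eta n\le\varepsilon^2n$. On tuples that avoid $J_+\cup J_-$, the difference $\mathcal T'-G\cdot\mathcal A$ has norm at most $2^md$. On the remaining tuples, both $\mathcal T'$ and $G\cdot\mathcal A$ have norm at most $C\sqrt k$, by (8) and (R1). $\square$

**Lemma 4 (Accuracy of Sub-algorithm 2).** *Fix $\rho,\alpha\in(0,1]$ and $\varepsilon>0$. There are constants $\delta>0$ and $D$, depending on $m,\rho,\alpha,\varepsilon$, with the following property. Let $U\in\mathbb R^{r\times n}$ be a fixed matrix with orthonormal rows, where $r\ge\alpha n$. With probability tending to $1$, for every orthogonal $r\times r$ matrix $O$, every $b\ge1$ and every input satisfying*
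$$\|\tilde{\mathcal B}-b\,(OU)\cdot\mathcal B'\|\le\delta\sqrt n,$$
*the output satisfies $\min_\pm\|\pm V-OU\|\le\varepsilon\sqrt n$.*

*Proof of Lemma 4.* Let $\Pi=U^\top U$. We first show that for each $\delta>0$ there is a $D$ such that, with probability tending to $1$,
$$\sup_{\tilde{\mathbb E}}\Big|\tilde{\mathbb E}\Big[\langle\Pi\cdot\mathcal B',X\cdot\mathcal A\rangle-\rho n\Big(\frac{\mathrm{tr}\,\Pi X}{n}\Big)^m\Big]\Big|\le\delta n.\tag{11}$$

**Reduction to independent tensors.** By (5), the subtracted term is the contribution of the identity permutation to the mean. Every other term is $\rho n^{1-m}$ times a product of at most $m-1$ traces $\mathrm{tr}((\Pi X)^j)$. The inequalities $(\mathrm{tr}\,R)^2\le n\|R\|^2$ and $\|(\Pi X)^j\|^2\le n$ are sums of squares modulo the constraints. So these terms have pseudo-expectation $O(1)$.

Let $\chi$ be the supremum of the absolute centered part. Since $|\tilde{\mathbb E}\langle\mathcal T,X\cdot\mathcal T'\rangle|\le\|\mathcal T\|\|\mathcal T'\|$, the Poincaré inequality gives $\mathrm{Var}\,\chi=o(1)$.

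Both $\Pi\cdot\mathcal B'$ and $\mathcal A$ have covariance at most $m!\,n^{1-m}I$. Let $\mathcal G,\mathcal H,\mathcal H'$ be independent standard tensors, and put $F=\mathcal G_{(1)}X^{\otimes(m-1)}\mathcal H_{(1)}^\top$. Then $\langle\mathcal G,X\cdot\mathcal H\rangle=\langle X,F\rangle$. By (3) and Cauchy–Schwarz,
$$\mathbb E\chi\le Cn^{1-m}\Big(n\,\mathbb E\sup\tilde{\mathbb E}\|F\|^2\Big)^{1/2}.\tag{12}$$
The mean of $\|F\|^2$ over $\mathcal H$ is $n\|\mathcal G\|^2$ modulo the constraints. Define $F'$ like $F$, with $\mathcal H'$ in place of $\mathcal H$. A second use of (3) gives
$$\mathbb E\sup\tilde{\mathbb E}\|F\|^2\le n^{m+1}+2\,\mathbb E\sup|\tilde{\mathbb E}\langle F,F'\rangle|.\tag{13}$$

**Matrix form.** Let $p=\lceil(m-1)/2\rceil$ and $p'=m-1-p\ge1$. View the slices of $\mathcal G,\mathcal H,\mathcal H'$ as $n^p\times n^{p'}$ matrices $G_i,H_i,H'_i$. Define
$$Y=\sum_iG_i\otimes G_i^\top,\qquad\Phi=\sum_iH_i\otimes H_i'^\top .$$
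Then $\langle F,F'\rangle=\langle Y,X^{\otimes(m-1)}\Phi\,(X^{\otimes(m-1)})^\top\rangle$.

Splitting off the first row index and the first column index of $H_i$, we can write
$$\Phi=\sum_\omega N_\omega\otimes C_\omega,\qquad C_{(i,u,v)}=E_{uv}\otimes H_i'^\top .$$
Here the $N_\omega$ are independent standard $n\times n$ matrices, and the $E_{uv}$ are the $n^{p-1}\times n^{p'-1}$ matrix units. The usual norm bound for Gaussian matrices gives
$$\mathbb E\Big\|\sum C_\omega C_\omega^\top\Big\|_{op}\le Cn^{p'-1}n^{p+1}=Cn^{m-1},\qquad\mathbb E\Big\|\sum C_\omega^\top C_\omega\Big\|_{op}\le Cn^{p-1}n^{p'+1}=Cn^{m-1}.$$
So (4) yields $\mathbb E\|\Phi\|_{op}\le Cn^{m/2}$.

The mean $\mathbb EY$ is $n$ times a permutation matrix, so (3) also yields $\mathbb E\|Y\|_{op}\le Cn^{m/2}$. Moreover, $\sum_{u,v}E_{uv}\otimes E_{uv}^\top$ is a permutation matrix. Hence $\|\sum C_\omega\otimes C_\omega^\top\|_{op}$ has the same law as $\|Y\|_{op}$.

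**Lifting.** Fix an integer $\ell$ and let $q=1+\ell(m-2)$. Divide the factors of $(\mathbb R^n)^{\otimes q}$ into one common factor and $\ell$ blocks of $m-2$ factors. Let $Y_s$ and $\Phi_s$ act as $Y$ and $\Phi$ on the common factor followed by block $s$, and as the identity elsewhere.

Put $\xi=\mathrm{vec}(X^{\otimes q})$. Modulo the constraints,
$$\|\xi\|^2=n^q,\qquad \xi^\top(Y_s\otimes\Phi_s)\xi=n^{q-m+1}\langle F,F'\rangle .$$
For $D\ge\max(q,m)$, it follows that
$$|\tilde{\mathbb E}\langle F,F'\rangle|\le\frac{n^{m-1}}\ell\Big\|\sum_{s=1}^\ell Y_s\otimes\Phi_s\Big\|_{op}.$$

After reordering the factors, the last sum is $\sum_\omega N_\omega\otimes L_\omega$. Here $L_\omega=\sum_sY_s\otimes(C_\omega)_s$, and $(C_\omega)_s$ acts on block $s$. Separating the terms $s=s'$ from the terms $s\ne s'$ gives
$$\Big\|\sum L_\omega L_\omega^\top\Big\|_{op}\le\|Y\|_{op}^2\Big(\ell\,\Big\|\sum C_\omega C_\omega^\top\Big\|_{op}+\ell^2\Big\|\sum C_\omega\otimes C_\omega^\top\Big\|_{op}\Big),$$
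and similarly for $\sum L_\omega^\top L_\omega$.

Apply (4) conditionally on $\mathcal G$ and $\mathcal H'$. For fixed $\ell$ and large $n$,
$$\mathbb E\Big\|\sum_sY_s\otimes\Phi_s\Big\|_{op}\le Cn^{(m+1)/2}\big(\ell n^{m-1}+\ell^2n^{m/2}\big)^{1/2}\le Cn^m\sqrt\ell .$$
With (12) and (13), this gives $\mathbb E\chi\le Cn\ell^{-1/4}+o(n)$. Taking $\ell$ large proves (11).

**Rounding.** Extend the rows of $OU$ to an orthogonal matrix $\Omega$. The substitution $X'=\Omega^\top X$ preserves the class of pseudo-expectations. It gives
$$\langle(OU)\cdot\mathcal B',X_r\cdot\mathcal A\rangle=\langle\Pi\cdot\mathcal B',X'\cdot\mathcal A\rangle,\qquad \mathrm{tr}\,\Pi X'=rz,\quad\text{where } z=\langle OU,X_r\rangle/r .$$
By (11) and $\|\mathcal A\|\le2\sqrt n$, the objective divided by $b$ is within $3\delta n$ of $\rho n(r/n)^m\tilde{\mathbb E}z^m$. Comparing with the point mass at $\Omega$, the solution has $\tilde{\mathbb E}z^m\ge1-\delta'$, where $\delta'=7\delta/(\rho\alpha^m)$.

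The polynomial $1-z^2$ is a sum of squares modulo the constraints. Therefore
$$\tilde{\mathbb E}z^2\ge\tilde{\mathbb E}z^{2m}\ge(\tilde{\mathbb E}z^m)^2\ge1-2\delta' .$$
The second-moment matrix of $X_r/\sqrt r$ is positive semidefinite with trace $1$. Its top eigenvector thus satisfies $\langle V,OU\rangle^2\ge(1-4\delta')r^2$. Choose $\delta$ so that $8\delta'\le\min(\varepsilon^2,1)$. $\square$

**Lemma 5 (Accuracy of Sub-algorithm 3).** *There is a constant $\varepsilon_1\in(0,1)$ with the following property. Let $\mathcal A$ be regular, and let $G,G_0\in\mathbb W$ satisfy $\|G_0-G\|\le\varepsilon_1\sqrt n$. Then the output $G_1$ satisfies*
$$\|G_1-G\|\le\tfrac12\|G_0-G\|+Ce,\qquad e=\|\tilde{\mathcal B}-G\cdot\mathcal A\| .$$

*Proof of Lemma 5.* Let $\Delta=G_0^{-1}G-I$, so that $\|\Delta\|_{op}\le5$ and $\|\Delta\|\le2\|G_0-G\|$. Write $\Delta^{(j)}$ for $\Delta$ acting on mode $j$. Expanding $(I+\Delta)^{\otimes m}$ gives
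$$G_0^{-1}\cdot\tilde{\mathcal B}-\mathcal A=\sum_j\Delta^{(j)}\mathcal A+\mathcal R,\qquad\|\mathcal R\|\le C\|\Delta^{(1)}\Delta^{(2)}\mathcal A\|+2^me .$$
Apply (R2) to two copies of $\Delta^\top\Delta$. This gives $\|\Delta^{(1)}\Delta^{(2)}\mathcal A\|^2\le\|\Delta\|^4/n+25\theta\|\Delta\|^2$.

By (R1), the term $j=1$ contributes $\Delta$ to $W$, up to an error $\theta\|\Delta\|$. By (R2), each term $j\ge2$ contributes $(\mathrm{tr}\Delta/n)I$, up to the same error. Hence
$$\Big\|W-\Delta-(m-1)\frac{\mathrm{tr}\Delta}nI\Big\|\le C(\varepsilon_1+\sqrt\theta)\|\Delta\|+Ce .$$
The map $W\mapsto\hat\Delta$ has norm at most $1$ and inverts $\Delta\mapsto\Delta+(m-1)(\mathrm{tr}\Delta/n)I$. So the same bound holds for $\|\hat\Delta-\Delta\|$. Finally $\|G_1-G\|\le4\|\hat\Delta-\Delta\|$, and we take $\varepsilon_1$ small. $\square$

### 2.2 Matching at Any Constant Correlation

Gaussian noise may be much larger than the signal. The hidden map may also discard all but a constant fraction of the dimensions.

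> **Algorithm 2** Tensor matching under Gaussian noise
>
> **Input:** $\mathcal A$ of dimension $n$, $\mathcal B$ of dimension $r$, and $\rho,t,\eta,D$.
>
> 1. Run Sub-algorithm 1 in dimension $r$ to obtain $g$ and $\tilde{\mathcal B}=g\cdot\mathcal B$.
> 2. Obtain $V$ from Sub-algorithm 2. Let $Q$ be the contraction nearest to $V$.
> 3. Compute $W=\tilde{\mathcal B}_{(1)}Q^{\otimes(m-1)}\mathcal A_{(1)}^\top$. Let $\hat y$ be a nonzero real $m$-th root of $\langle W,Q\rangle/(\rho n)$. Report an error if none exists.
>
> **Output:** $\hat M=g^{-1}W/(\rho\,\hat y^{m-1})$.

**Theorem 2.2 (Guarantee of Algorithm 2).** *Fix $m\ge3$ and $\rho,\alpha\in(0,1]$. There are constants $\eta,D,C$, depending only on $m,\rho,\alpha$, with the following property. Let $M\in\mathbb R^{r\times n}$ be any fixed matrix of rank $r\ge\alpha n$ with $\kappa(M)\le2^t$, and let $\mathcal B=M\cdot\mathcal B'$. Algorithm 2 runs in time $n^{O(D)}t$. With probability tending to $1$,*
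$$\big\|(MM^\top)^{-1/2}(\hat M-\iota M)\big\|\le C$$
*for some $\iota\in\{\pm1\}$ with $\iota^m=1$.*

**Remark 3 (Hidden restrictions).** Since $\|(MM^\top)^{-1/2}M\|=\sqrt r$, the relative error is $O(n^{-1/2})$. For even $m$, the sign cannot be identified.

When $\rho=1$ and $r<n$, the theorem recovers a hidden linear substitution from a random form and its restriction to a subspace. Kayal (2012) shows that the worst-case problem of recognizing affine projections of polynomials is NP-hard.

*Proof of Theorem 2.2.* In this proof, constants may depend on $\rho$ and $\alpha$. Write $M=\Sigma U$, where $\Sigma=(MM^\top)^{1/2}$ and $U$ has orthonormal rows. Put $b=(n/r)^{(m-1)/2}$.

The tensor $\mathcal B''=b\,(U\cdot\mathcal B')$ is a Wigner tensor of dimension $r$. With probability tending to $1$ it is regular, and then $\mathrm{ex}_{\eta/2}(\mathcal B'')=0$. Lemma 2, applied with $\Sigma^{-1}$, gives $\mathrm{ex}_\eta(\tilde{\mathcal B})=0$.

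We have $\tilde{\mathcal B}=H\cdot\mathcal B''$ with $H=b^{-1/m}g\Sigma$. Apply Lemma 3(b) with $\mathcal B''$ as the regular tensor and $k=0$. All singular values of $H$ then lie in $[1/2,2]$, and $\|H-O\|\le\varepsilon\sqrt r$ for some orthogonal $O$. We can make $\varepsilon$ as small as we wish through the choice of $\eta$.

Use Lemma 4 with accuracy $\alpha/4$, and choose $\varepsilon\le\alpha/4$ so small that (2) verifies its hypothesis. Then one of $\pm Q$ is within $\alpha\sqrt n/4$ of $OU$.

Put $G=gM=b^{1/m}HU$ and $y=\langle G,Q\rangle/n$. Then $\|G\|_{op}\le C$ and $\alpha/2\le|y|\le C$. Moreover,
$$W=G\,\mathcal B'_{(1)}(G^\top Q)^{\otimes(m-1)}\mathcal A_{(1)}^\top .$$
The bounds of Lemma 1 are uniform over contractions, so $\|W-\rho y^{m-1}G\|\le C$.

It follows that $\langle W,Q\rangle/(\rho n)=y^m+O(n^{-1/2})$. Thus $\hat y=\iota y+O(n^{-1/2})$ for some $\iota$ with $\iota^m=1$, and $\|g\hat M-\iota G\|\le C$. Multiply on the left by $(g\Sigma)^{-1}=b^{-1/m}H^{-1}$, which has operator norm at most $2$. $\square$

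### 2.3 Hardness of Factors Close to One

**Theorem 2.3 (Hardness).** *Fix $m\ge3$ and let $\mathcal A$ be regular. Take any graph with at least one edge, whose numbers of vertices and edges sum to $q\le n^{1/(4m)}$. Let $s$ be its vertex cover number. From $\mathcal A$ and the graph, one can compute in polynomial time an integer super-symmetric tensor $\mathcal B$ with*
$$\mathrm{dist}(\mathcal A,\mathcal B)^2=(1+o(1))\,ms .$$
*Consequently, suppose that for at least $3/4$ of Wigner tensors $\mathcal A$, a polynomial-time Turing algorithm returns a value in $[\mathrm{dist},1.16\,\mathrm{dist}]$ for every integer super-symmetric $\mathcal B$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Remark 4 (Slice rank).** The construction makes the squared distance measure the slice rank of a polynomial. Bläser et al. (2021) use vertex covers to prove that slice rank is NP-hard. Lemma 6 is a quantitative statement of the same type.

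*Proof of Theorem 2.3.* Rounding $\mathcal A$ to a rational tensor within distance $n^{-2}$ preserves regularity, with a slightly larger $K$. It changes the distance by at most $n^{-2}$. So we may assume that $\mathcal A$ is rational.

Label the first $q$ coordinates by the vertices and edges of the graph. Let $\mathcal F$ be the super-symmetric tensor of the form
$$f(x,y)=\sum_{e=\{i,j\}}y_e^{m-2}x_ix_j .$$
Put $\mathcal B=\mathcal A+2^n\mathcal F$. Clearing denominators does not change its orbit.

For any orthogonal projection $Q$ of rank $s$, (R1), (R2) and inclusion–exclusion give
$$\|\mathcal A-(I-Q)\cdot\mathcal A\|^2=(1+o(1))\,ms.\tag{14}$$

**Upper bound.** Let $Q$ project onto the coordinates of a minimum vertex cover. Then $(I-Q)\cdot\mathcal F=0$. Since $I-Q$ is a limit of invertible matrices, (14) gives the upper bound.

**Lower bound.** Let $M$ be invertible with $\|M\cdot\mathcal B-\mathcal A\|^2\le2mq$. Let $P$ project onto $M\mathbb R^q$, and put $P^\perp=I-P$. Applying $P^\perp$ to any mode annihilates $M\cdot\mathcal F$.

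We first bound $\|M\|_{op}$. The tensor $(P^\perp M)\cdot\mathcal A=P^\perp\cdot(M\cdot\mathcal B)$ is within $O(\sqrt q)$ of $\mathcal A$. By Lemma 3(a), its excess is $O(q)$. Apply Lemma 3(b) with $\mathcal T=\mathcal A$ and $H=(1+o(1))P^\perp M$. It shows that all but $O(q)$ singular values of $P^\perp M$ are at least $1/3$.

Let $R$ project onto the corresponding right singular vectors. By (R1) and (R2), every unit vector $u$ satisfies $\|(u^\top\otimes R^{\otimes(m-1)})\mathcal A\|\ge1/2$. Hence, for every unit vector $z$,
$$\tfrac12\,3^{1-m}\|M^\top z\|\le\big\|(z^\top\otimes(P^\perp)^{\otimes(m-1)})(M\cdot\mathcal B)\big\|\le2+\sqrt{2mq}.$$
Thus $\|M\|_{op}\le C\sqrt q$, and $2^n\|M\cdot\mathcal F\|\le\|M\cdot\mathcal B\|+\|M\cdot\mathcal A\|\le n$.

Next, $M$ has at least $s$ singular values that are at most $1/n$. Otherwise the other right singular vectors span a space whose intersection with $\mathbb R^q$ has codimension less than $s$ in $\mathbb R^q$. Lemma 6 would then give $\|M\cdot\mathcal F\|\ge n^{-m}e^{-Cq^8}>n2^{-n}$, a contradiction.

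So some projection $Q$ of rank $s$ has $\|QM\|_{op}\le1/n$. The part of $M\cdot\mathcal A$ outside the range of $(I-Q)^{\otimes m}$ has norm at most $Cq^{(m-1)/2}n^{-1/2}=o(1)$. By (14),
$$\|M\cdot\mathcal A-\mathcal A\|\ge(1-o(1))\sqrt{ms}.$$
Since $PM$ and $P$ have rank $q$, (R2) gives
$$\|(PM)\cdot\mathcal A\|^2+\|P\cdot\mathcal A\|^2\le Cq^m(q^2/n+\theta q)=o(1).$$
Finally, $M\cdot\mathcal F$ lies in the range of $P^{\otimes m}$. Therefore
$$\|M\cdot\mathcal B-\mathcal A\|\ge\|(I-P^{\otimes m})(M\cdot\mathcal A-\mathcal A)\|\ge(1-o(1))\sqrt{ms}.$$

For the last assertion, sample $\mathcal A$ with $n=q^{4m}$ and construct $\mathcal B$. Since $1.16^2<1.36$, the supposed algorithm estimates the vertex cover number of large graphs within a factor $1.36$, with probability at least $3/4-o(1)$. Approximation within this factor is NP-hard (Dinur and Safra, 2005). $\square$

**Lemma 6 (Large subspaces).** *Let $f,q,s$ be as above. Every subspace $E\subseteq\mathbb R^q$ of codimension less than $s$ contains a unit vector $z$ with $|f(z)|\ge e^{-Cq^8}$.*

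*Proof of Lemma 6.* Number the vertices $1,2,\dots$, and put $a_i=i+2qi^2$. Give $x_i$ the weight $-(m-2)a_i$, and give $y_{\{i,j\}}$ the weight $a_i+a_j$. These weights $w$ are distinct integers of size $O(q^3)$. The form $f$ is invariant under $T_u=\mathrm{diag}(e^{uw})$ for every real $u$.

Let $p_J$ be the Plücker coordinates of $E$, and let $w(J)$ be the total weight of $J$. The function
$$u\mapsto\max_J\big(\log|p_J|+u\,w(J)\big)$$
is convex and piecewise linear, with $O(q^4)$ possible slopes. Put $\Lambda=C\log q$. For some $0\le u=O(q^4\Lambda)$, a single set $J$ attains the maximum throughout $[u-\Lambda,u+\Lambda]$.

Exchanging one element of $J$ changes the slope by a nonzero integer. At the midpoint $u$, the corresponding Plücker coordinate of $T_uE$ is therefore at most $e^{-\Lambda}$ times that of $J$ in absolute value. Hence $T_uE$ has a basis
$$e_i+\sum_{j\notin J}c_{ij}e_j\quad(i\in J),\qquad|c_{ij}|\le e^{-\Lambda}.$$

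A set of variables that meets every monomial of $f$ yields a vertex cover of no larger size. Since $|J^c|<s$, the set $J$ contains all three variables of some monomial. For $C$ large, the sum $z'$ of the three corresponding basis vectors has $f(z')\ge1/2$ and $\|z'\|\le2$.

The vector $T_{-u}z'\in E$ has the same value of $f$ and has norm $e^{O(q^7\log q)}$. Normalizing it proves the lemma. $\square$

### 2.4 Tensors without Symmetry

Here each mode has its own matrix. A tuple $M=(M_1,\dots,M_m)$ acts by $M_1\otimes\dots\otimes M_m$, and we write $\kappa(M)=\max_j\kappa(M_j)$.

**Theorem 2.4 (One matrix per mode).** *Fix $m\ge3$, and let $\mathcal A$ have independent $N(0,n^{1-m})$ entries. The conclusions of Theorem 2.1 hold for all nonzero $\mathcal B\in(\mathbb R^n)^{\otimes m}$ and tuples of invertible matrices, with Algorithm 1 modified as below.*

*Proof of Theorem 2.4.* We list the changes to Lemmas 1–5.

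**Regularity.** Only the identity permutation appears in (5). The proof of Lemma 1 gives (R1)–(R3) for every ordering of the modes.

**Rescaling.** Define $\Gamma_j$ from the $j$-th flattening, and let the excess be the sum over the modes. Update all modes together, and run $m$ times as many steps. Use
$$\phi(g)=n\log\|g\cdot\mathcal B\|-\sum_j\log|\det g_j|,\qquad N(S)=\frac\eta2\sum_j\|S_j\|_*+k_0\max_j\|S_j\|_{op}.$$
The second derivative along a step is at most $2m^2n$, so each step with excess above $k_0$ still gains $\eta^2/(16m^2n)$. Inequality (7) holds with $4mnt$ in place of $4nt$. For integer $\mathcal B$, use the moment polytope theorem for $GL_n^m$ and apply the wedge map separately in each mode.

**Rigidity.** Diagonalize each $H_j$, and define $a_j,b_j,w_j$ in each mode. The two bounds on $\mu(I_\pm)$ in mode $j$ become
$$1-O(\eta)\le\frac{b_j}{a_j}\prod_ia_i\prod_{i\ne j}\bar w_i\le\prod_ia_i\prod_{i\ne j}\bar w_i\le1+O(\eta).$$
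So every $b_j/a_j$, every $\bar w_j$ and the product $\prod_ia_i$ equal $1+O(\eta)$. Multiply the $H_j$ by positive scalars of product $1$ to make the $a_j$ equal. Then bound $J_+$ in every mode, and afterwards $J_-$ in every mode, exactly as before.

**Alignment.** Place $\mathcal A$ and $\tilde{\mathcal B}$ in the block $(1,2,\dots,m)$ of tensors of dimension $mn$. Constrain $X$ to be block diagonal, with blocks $X_1,\dots,X_m$. The bound on $\chi$ used only joint Gaussianity and an upper bound on the covariance, so it still applies. The mean is now exactly $n\prod_j(\mathrm{tr}X_j/n)$.

With $z_j=\langle O_j,X_j\rangle/n$, we obtain $\tilde{\mathbb E}\prod_iz_i\ge1-\delta'$. Hence $\tilde{\mathbb E}z_j^2\ge\tilde{\mathbb E}\prod_iz_i^2\ge1-2\delta'$ for each $j$. Round each block separately, and try all $2^m$ choices of signs.

**Clean-up.** To *normalize* a tuple, multiply its members by positive scalars of product $1$ so that their Frobenius norms agree. This does not change its action. Normalizing the target $G$ uses scalars $1+O(\varepsilon)$, so we may assume that $G$ is normalized and use $[1/3,3]$ in the definition of $\mathbb W$. Inequality (2) holds with any fixed bound on the operator norms.

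Compute $W_j$ and $\hat\Delta_j$ in each mode. The proof of Lemma 5 gives $\hat\Delta_j=\Delta_j+c_jI$ up to the same error as before, where
$$c_j=\frac1n\Big(\frac1m\sum_i\mathrm{tr}\Delta_i-\mathrm{tr}\Delta_j\Big),\qquad\sum_jc_j=0,\qquad|c_j|\le\frac{C\|\Delta\|}{\sqrt n}.$$
The updated tuple is therefore within $C(\varepsilon_1+\sqrt\theta)\|\Delta\|+Ce$ of $(e^{c_j}G_j)_j$. Normalization sends this last tuple to $G$. It is Lipschitz within distance $c\sqrt n$ of it, which covers the range $e\le Cc_0\sqrt n/\eta$ that we use. Normalizing before clipping thus restores the conclusion of Lemma 5.

With these changes, the proof of Theorem 2.1 applies. $\square$

## References

Bhattiprolu, V., Guruswami, V., and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. In *APPROX/RANDOM*.

Bläser, M., Ikenmeyer, C., Lysikov, V., Pandey, A., and Schreyer, F.-O. (2021). On the orbit closure containment problem and slice rank of tensors. In *SODA*.

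Brion, M. (1987). Sur l'image de l'application moment. In *Lecture Notes in Mathematics*, volume 1296. Springer.

Bürgisser, P., Franks, C., Garg, A., Oliveira, R., Walter, M., and Wigderson, A. (2018). Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. In *FOCS*.

Chizewer, J., Everett, S., Mithal, D., and Qiao, Y. (2026). Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128.

Ding, J. and Li, Z. (2022). A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.

Ding, J., Ma, Z., Wu, Y., and Xu, J. (2021). Efficient random graph matching via degree profiles. *Probability Theory and Related Fields*, 179(1):29–115.

Dinur, I. and Safra, S. (2005). On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162(1):439–485.

Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

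Haagerup, U. and Thorbjørnsen, S. (1999). Random matrices and K-theory for exact C\*-algebras. *Documenta Mathematica*, 4:341–450.

Hirai, H. and Sakabe, K. (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. In *FOCS*.

Hopkins, S. B., Shi, J., and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. In *COLT*. arXiv:1507.03269.

Hu, J. (n.d.). Proofs. Working notes on Gaussian tensor matching.

Kayal, N. (2012). Affine projections of polynomials. In *STOC*.

Ness, L. (1984). A stratification of the null cone via the moment map (with an appendix by D. Mumford). *American Journal of Mathematics*, 106(6):1281–1329.

Pisier, G. (2014). Random matrices and subexponential operator spaces. *Israel Journal of Mathematics*, 203:223–273. arXiv:1212.2053.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82).

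Wein, A. S., El Alaoui, A., and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. In *FOCS*.
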